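# Axiomatic relation between entropies with quantum side information and relative entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weilenmann, Kraemer, Faist and Renner obtained the von Neumann, min- and max-entropies from Lieb and Yngvason's axioms, and asked for an extension to quantum side information. We give such an extension for finite-dimensional systems, with conditionally unital channels as the adiabatic processes, and determine all of its entropy functions. They are in one-to-one correspondence with the quantum relative entropies. Among continuous functions, the same entropies are singled out by the usual, weaker axioms for a conditional entropy, together with a bound on the effect of revealing one bit of the system. With theorems of Haapasalo and of Roy, this shows that the continuous ones are averages of conditional Rényi entropies, and gives a complete set of catalytic second laws for full-rank states. The same relative entropies parametrise the free energies of states with coherence and side information under Gibbs-preserving maps.

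---

The entropy of a physical system depends on what is known about it. An observer whose quantum memory is correlated with the system can erase it at a reduced cost, and may even gain work in doing so [1]. Information theory offers many conditional entropies for such an observer, most of them introduced by a formula. The thermodynamics of Lieb and Yngvason [2,3] proceeds in the opposite direction. It starts from the possible processes and asks which functions are compatible with them.

Weilenmann, Kraemer, Faist and Renner [4] applied this method to quantum states ordered by majorization. They found the von Neumann entropy on flat states, and the min- and max-entropy as the two bounds for all other states. With a heat bath they found the corresponding free energies, for states without coherence between energy levels. They left open the treatment of errors, of coherence and of quantum side information. The first has since been supplied [5].

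Without side information, the entropies between the two bounds are now known: they are the averages of Rényi entropies [6,7]. Rubboli, Haapasalo and Tomamichel classified the entropies with classical side information [8]. For a quantum memory, Gour, Wilde, Brandsen and Geng proposed axioms and showed that each relative entropy yields a function satisfying them [9]. Further families have been constructed [10], and the extreme work costs are known [11]. We know of no converse stating which entropies can occur when the memory is quantum. Recent work of Haapasalo [12] and Roy [13] describes the additive measures of distinguishability for pairs of full-rank states, a setting without side information.

Here we prove such a converse. Its main ingredient is that a quantum memory and a heat bath can replace each other exactly, at a cost of $O(\log n)$ bits for $n$ copies. The entropy functions of the two settings therefore coincide. A second ingredient, a teleportation protocol that uses only $O(\log n)$ classical bits, allows the axioms to be weakened.

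After recalling the framework, we state the results for adiabatic processes (Propositions 1–3) and then for a heat bath (Proposition 4). The proofs are in the appendices. All systems are finite-dimensional, logarithms are binary, and *faithful* means of full rank.

*Lieb and Yngvason's Framework.*—States carry a preorder $\prec$ and can be composed. Equilibrium states can also be scaled. Under the axioms listed in Appendix A, the equilibrium states have an entropy $S$ that is unique once two reference states $X_0,X_1$ are fixed. For a general state, Ref. [4] considers

$$
\tilde S_-(X)=\sup\{\lambda:((1-\lambda)X_0,\lambda X_1)\prec X\},\qquad
\tilde S_+(X)=\inf\{\lambda:X\prec((1-\lambda)X_0,\lambda X_1)\},\tag{1}
$$

where a term with a negative coefficient is moved to the other side.

We compose by the tensor product. We take $X_0$ to be the trivial state and $X_1=\pi_2$, where $\pi_d$ is the maximally mixed state of a $d$-level system. An **entropy function** is a real function on all states that is additive, non-decreasing along $\prec$, and equal to $1$ on $\pi_2$. No continuity is assumed.

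*Information-Theoretic Entropy Measures.*—Let $\rho_{AB}$ be a state of a system $A$ and a memory $B$, with support projector $\Pi$. Besides the conditional von Neumann entropy $H(A|B)$, we use

$$
H_{\min}(A|B)=-\log\min\{\operatorname{tr}\tau_B:\rho_{AB}\le \mathbb 1_A\otimes\tau_B\},\qquad
H_{\max}(A|B)=\log\|\operatorname{tr}_A\Pi\|_\infty .
$$

As in Refs. [4,14], the max-entropy is that of order zero.

A **relative entropy** [7,9] is a real function $\mathbb D(\rho\|\sigma)$ of a state $\rho$ and a faithful state $\sigma$ such that

- it is additive under tensor products;
- it does not increase when a channel is applied to both arguments, provided the second stays faithful;
- $\mathbb D(|0\rangle\langle0|\,\|\,\pi_2)=1$.

We put $\mathbb D(\rho\|x\sigma)=\mathbb D(\rho\|\sigma)-\log x$ for $x>0$, and define

$$
H_{\mathbb D}(\rho_{AB})=-\lim_{n\to\infty}\frac1n\inf_{\sigma}\mathbb D\big(\rho_{AB}^{\otimes n}\,\big\|\,\mathbb 1_A^{\otimes n}\otimes\sigma\big),\tag{2}
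$$

with the infimum over faithful states of $B^{\otimes n}$.

For $0<\alpha\le\infty$, let $\mathcal D_\alpha$ be the convex set of **quantum Rényi divergences** of order $\alpha$. These are the functions on pairs of faithful states that are additive, do not increase under channels, and equal the classical Rényi divergence $D_\alpha$ on commuting pairs. Each extends by continuity to a relative entropy (Lemma 10), denoted by the same symbol. We write $\mathcal D=\bigcup_\alpha\mathcal D_\alpha$.

*Equilibrium States and Order Relation with a Memory.*—An adiabatic process should not create knowledge about a system of which nothing is known. A channel $\mathcal C$ from $AB$ to $AB'$ is called *conditionally unital* [9,15] if it maps every state $\pi_A\otimes\xi_B$ to a state of the form $\pi_A\otimes\xi'_{B'}$. We write $\rho\to\sigma$ if such a channel maps $\rho$ to $\sigma$, after the two systems have been embedded in a common larger one. The entropy that must be supplied for a transition is

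$$
w(\rho,\sigma)=\inf\{\log(v/u):\rho\otimes\pi_u\to\sigma\otimes\pi_v\},\tag{3}
$$

where $\pi_u$ and $\pi_v$ belong to the system. We set $\rho\prec\sigma$ if $w(\rho,\sigma)\le0$. Without a memory, this is the majorization order of Ref. [4].

If an auxiliary bipartite state $\chi$ may be borrowed and returned, the cost becomes

$$
W(\rho,\sigma)=\inf_\chi w(\rho\otimes\chi,\sigma\otimes\chi).\tag{4}
$$

The equilibrium states are those with $H_{\min}(A|B)=H_{\max}(A|B)$. They include the flat states and the maximally entangled states.

Ref. [9] works mainly with a smaller class of channels. A conditionally unital channel is *locally balanced* if, in addition, it does not signal from $A$ to $B'$. A **conditional entropy** is an additive function, equal to $1$ on $\pi_2$, that is invariant under embeddings of the system and does not decrease under locally balanced channels.

*Main Results.*—The first statement extends Proposition 1 of Ref. [4] to a quantum memory and determines every entropy function between the two bounds.

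**Proposition 1.** *Let bipartite states be ordered by $\prec$.*

*(i) Lieb and Yngvason's axioms hold. On equilibrium states $S=H(A|B)$. On all states $\tilde S_-=H_{\min}(A|B)$ and $\tilde S_+=H_{\max}(A|B)$.*

*(ii) The limit (2) exists, and its $n$-th term differs from it by at most $|B|^2\log(n+1)/n$. The map $\mathbb D\mapsto H_{\mathbb D}$ is a bijection from the relative entropies onto the entropy functions.*

*(iii) For all bipartite states $\rho$ and $\sigma$,*

$$
W(\rho,\sigma)=\lim_{n\to\infty}\frac1n w(\rho^{\otimes n},\sigma^{\otimes n})=\max_{\mathbb D}\big[H_{\mathbb D}(\rho)-H_{\mathbb D}(\sigma)\big].
$$

The two bounds in (i) are close to known results [9,11]. The principal new statement is (ii). It is a quantum counterpart, with side information, of Gour and Tomamichel's correspondence between classical entropies and relative entropies [7].

For continuous functions, monotonicity under all conditionally unital channels can be derived from less.

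**Proposition 2.** *Let $S$ be a real function on bipartite states that is continuous for each fixed pair of dimensions. The following are equivalent.*

*(a) $S$ is a conditional entropy, and there is a constant $\kappa<\infty$ such that*

$$
S(AL|B)\le S(A|BL)+\kappa\tag{5}
$$

*for every state $\rho_{ABL}$ in which $L$ is a classical bit.*

*(b) $S$ is an entropy function.*

*(c) $S=\int H_D\,d\mu(D)$ for a probability measure $\mu$ on $\mathcal D$.*

*In that case (5) holds with $\kappa=1$.*

Condition (5) says that handing one bit of the system to the observer cannot lower the entropy by an unbounded amount.

On faithful states the classification has three further consequences. For the second of them, consider two norms on operators on $AB$,

$$
\|F\|_{(0)}=\|\rho_{AB}^{1/2}F\|_2,\qquad \|F\|_{(1)}=\|\operatorname{tr}_A FF^\dagger\|_\infty^{1/2}.
$$

For $0<\alpha<1$ put

$$
\hat H_\alpha(A|B)=\frac{2}{1-\alpha}\log\ \inf_F\ \max_{j\in\{0,1\}}\ \sup_{t\in\mathbb R}\|F(j+it)\|_{(j)}.\tag{6}
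$$

Here $F$ ranges over bounded continuous operator-valued functions on the strip $0\le\operatorname{Re}z\le1$ that are analytic inside and satisfy $F(1-\alpha)=\mathbb 1$. Let $\hat H_1=\lim_{\alpha\uparrow1}\hat H_\alpha$. Let $\tilde H^\uparrow_\alpha$ be the optimised sandwiched conditional Rényi entropy [16], so that $\tilde H_1^\uparrow=H(A|B)$.

**Proposition 3.**

*(i) For faithful $\rho$ and $\sigma$, we have $W(\rho,\sigma)=\sup_D[H_D(\rho)-H_D(\sigma)]$, where $D$ ranges over the extreme points of the sets $\mathcal D_\alpha$ with $\alpha\in(0,1)\cup(1,\infty)$.*

*(ii) Let $\frac12\le\alpha\le1$, and consider the entropy functions that equal the Rényi entropy $H_\alpha$ when there is no memory. Their values at a faithful state fill exactly the interval $[\hat H_\alpha(A|B),\tilde H^\uparrow_\alpha(A|B)]$. For some faithful states this interval has positive length.*

*(iii) There is a faithful state $\rho$, with complex conjugate $\bar\rho$ in a product basis, such that $W(\rho,\bar\rho)>0$ and $W(\bar\rho,\rho)>0$.*

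The extreme points in (i) have been identified by Roy [13] (Theorem 12 below). By (iii), no family of entropies that is invariant under complex conjugation gives a complete set of second laws. This excludes the Petz, sandwiched and $\alpha$-$z$ families, even when taken together.

Finally, let the system have a Hamiltonian $\mathsf H_A$ and be in contact with a bath at inverse temperature $\beta$. Put $\gamma_A=e^{-\beta\mathsf H_A}$. A **process of cost $\log c$** from $(\rho_{AB},\gamma_A)$ to $(\sigma_{A'B'},\gamma'_{A'})$ is a completely positive, trace non-increasing map $\mathcal N$ with

$$
\mathcal N(\rho)=\sigma,\qquad \mathcal N(\gamma_A\otimes\,\cdot\,)\le c\,\gamma'_{A'}\otimes\mathcal M(\,\cdot\,)\tag{7}
$$

for some channel $\mathcal M$ from $B$ to $B'$. An inequality between maps means that the difference is completely positive. Without a memory, these are the maps used by Faist and Renner [17].

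Write $\prec_T$ if the infimal cost is at most zero. For a fixed Hamiltonian and no memory, this is convertibility by Gibbs-preserving channels. On block diagonal states it is then thermo-majorization [18].

**Proposition 4.** *Let states with arbitrary Hamiltonians, coherence and memories be ordered by $\prec_T$, and let $w$ denote the infimal cost. Then Proposition 1 holds with $\mathbb 1_A$ replaced by $\gamma_A$, with $\operatorname{tr}_A\Pi$ replaced by $\operatorname{tr}_A\gamma_A^{1/2}\Pi\gamma_A^{1/2}$, and with equilibrium entropy*

$$
S=H(A|B)-\beta\operatorname{tr}(\rho_A\mathsf H_A)/\ln2 .
$$

*Every entropy function defined only on the states without memory, or only on the states with zero Hamiltonian, has exactly one extension to an entropy function on all states.*

Multiplying by $-\beta^{-1}\ln2$ turns these entropies into free energies. Without a memory, $\tilde S_-$ and $\tilde S_+$ become the $F_{\max}$ and $F_{\min}$ of Ref. [4]. Table I summarises the settings.

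| Setting | Processes | $\tilde S_-,\ \tilde S_+$ | All entropy functions |
|---|---|---|---|
| No memory | Unital channels | $H_{\min}$, $H_{\max}$ [4] | Averages of $H_\alpha$ [6,7] |
| Quantum memory | Conditionally unital channels | Conditional $H_{\min}$, $H_{\max}$ | Eq. (2), one for each $\mathbb D$ |
| Heat bath and quantum memory | Maps obeying (7) | Conditional $F_{\max}$, $F_{\min}$ | Eq. (2) with $\gamma_A$, one for each $\mathbb D$ |

Table I. The last two rows are Propositions 1 and 4.

*Discussion.*—In Ref. [4] the axioms fix the entropy in equilibrium and bound it elsewhere. With a quantum memory, the remaining freedom is exactly the choice of a relative entropy. Two relative entropies that differ only on non-commuting pairs give the same entropy without a memory, but different entropies with one. In particular, agreement with the von Neumann entropy of isolated systems does not determine the conditional entropy.

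The results have three limits.

First, we do not classify the conditional entropies that violate (5). One example is $-D_{\max}(\rho_{AB}\|\mathbb 1\otimes\rho_B)$, where $D_{\max}$ is the max-relative entropy. For classical memories, Ref. [8] does cover such functions, so neither classification contains the other.

Second, the description by Rényi divergences concerns continuous entropy functions or faithful states. Otherwise we have only the correspondence of Proposition 1.

Third, the processes are specified by what they preserve. On coherent states, Gibbs-preserving channels are strictly more powerful than thermal operations [19], and we make no claim about the latter.

## Appendix A: The order relation and the axioms

We treat the adiabatic and thermal settings together. A state is a pair $X=(\rho_{AB},\gamma_A)$ with $\gamma_A>0$. It is *adiabatic* if $\gamma=\mathbb 1$ and *memoryless* if $|B|=1$. We write $XY$ for the tensor product, and identify states that differ by reordering factors or by local changes of basis.

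In the appendices, $w(X,Y)$ is the infimal cost of a process (7), and $X\prec Y$ means $w(X,Y)\le0$. Lemma 6 shows that this agrees with (3). We write $X\sim Y$ if $X\prec Y$ and $Y\prec X$.

Composing and tensoring processes gives

$$
w(X,Z)\le w(X,Y)+w(Y,Z),\qquad w(XX',YY')\le w(X,Y)+w(X',Y'),\tag{A1}
$$

and the identity gives $w(X,X)\le0$. Let $e_x$ be the state with $|A|=|B|=1$ and $\gamma=2^x$. By (7),

$$
w(Xe_x,Ye_y)=w(X,Y)+x-y.\tag{A2}
$$

**Lemma 5.** *We have $w(e_0,X)=-S_{\min}(X)$ and $w(X,e_0)=S_{\max}(X)$, where*

$$
S_{\min}(X)=-\log\min\{\operatorname{tr}\tau:\rho\le\gamma\otimes\tau\},\qquad
S_{\max}(X)=\log\|\operatorname{tr}_A\gamma^{1/2}\Pi\gamma^{1/2}\|_\infty .
$$

*Proof.* A process from $e_0$ prepares $\rho$. Condition (7) then reads $\rho\le c\,\gamma\otimes\xi$ for a state $\xi$.

A process to $e_0$ has the form $\operatorname{tr}(\Lambda\,\cdot\,)$ with $\Pi\le\Lambda\le\mathbb 1$. Condition (7) then reads $\operatorname{tr}_A\gamma^{1/2}\Lambda\gamma^{1/2}\le c\,\mathbb 1_B$, and $\Lambda=\Pi$ is optimal. ∎

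With (A1), it follows that $w$ is finite. It also follows that $\pi_d\sim e_{\log d}$ and $\Phi_d\sim e_{-\log d}$, where $\Phi_d$ is the adiabatic maximally entangled state of Schmidt rank $d$.

**Lemma 6.** *On adiabatic states, $w$ is given by (3).*

*Proof.* By linearity, a conditionally unital channel satisfies $\mathcal C(\mathbb 1\otimes\cdot)=\mathbb 1\otimes\mathcal M(\cdot)$ for a channel $\mathcal M$. Restricting its input and compressing its output to the embedded systems gives a process of cost zero. By (A2), $w$ is therefore at most the infimum in (3).

Conversely, let $\mathcal N$ be a process of cost $\log c$, let $v/u>c$, and put $\varepsilon=1-cu/v$. The map $\mathcal N_1=\mathcal N(\operatorname{tr}_{\mathbb C^u}\cdot)\otimes\pi_v$ has input system $A_1=A\otimes\mathbb C^u$. It sends $\rho\otimes\pi_u$ to $\sigma\otimes\pi_v$ and obeys $\mathcal N_1(\mathbb 1\otimes\cdot)\le(1-\varepsilon)\mathbb 1\otimes\mathcal M(\cdot)$.

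Add to the output system an orthogonal block of dimension at least $|A_1|/\varepsilon$. Complete $\mathcal N_1$ to a channel $\mathcal N_2$ by sending the missing trace to the maximally mixed state of this block and $B'$. Then

$$
\mathcal N_2(\mathbb 1\otimes\cdot)\le\mathbb 1\otimes\mathcal M'(\cdot),\qquad
\mathcal M'=(1-\varepsilon)\mathcal M+\varepsilon\,\pi_{B'}\operatorname{tr}.
$$

Embed the input and output systems in a system $\tilde A$ of dimension $d>|A_1|$, and let $P$ project onto $A_1$. The map

$$
\mathcal R=\frac{\mathbb 1_{\tilde A}\otimes\mathcal M'(\cdot)-\mathcal N_2(\mathbb 1_{A_1}\otimes\cdot)}{d-|A_1|}
$$

is a channel. Hence so is $\mathcal C=\mathcal N_2(P\cdot P)+\mathcal R(\operatorname{tr}_{\tilde A}P^\perp\cdot P^\perp)$. It satisfies $\mathcal C(\mathbb 1\otimes\cdot)=\mathbb 1\otimes\mathcal M'(\cdot)$ and maps $\rho\otimes\pi_u$ to $\sigma\otimes\pi_v$. ∎

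**Lemma 7.** *On the class of all states, of adiabatic states, or of memoryless states, the entropy functions are exactly the additive functions with*

$$
S(X)-S(Y)\le w(X,Y).\tag{A3}
$$

*On adiabatic states, it suffices to require monotonicity along $\to$ in the definition of an entropy function.*

*Proof.* For an entropy function, $S(\pi_d)$ is non-decreasing in $d$ and additive, so it equals $\log d$. If $\log(v/u)>w(X,Y)$, then $X\pi_u\prec Y\pi_v$. This gives (A3). For adiabatic states, the proof of Lemma 6 gives $X\pi_u\to Y\pi_v$, and the same argument applies.

Conversely, (A3) implies monotonicity. Since $S(e_0)=0$, it also implies $S(e_x)=x$, and so $S(\pi_2)=1$. ∎

*Verification of the axioms.* An equilibrium state has $S_{\min}(X)=S_{\max}(X)=:s$, so $X\sim e_s$. We define $\lambda X=e_{\lambda s}$, which is equivalent to $X^\lambda$ for integer $\lambda$. In the adiabatic setting, $e_x$ plays the role of the formal flat state of rank $2^x$ in Ref. [4]. The axioms, numbered as there, hold for the following reasons.

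- Reflexivity, transitivity and consistent composition (E1–E3) hold for all states, by (A1).
- We have $e_s\prec e_t$ if and only if $s\le t$, and $e_se_t=e_{s+t}$. This gives scaling invariance (E4), splitting and recombination (E5), and the Comparison Hypothesis for equilibrium states.
- If $Xe_{\varepsilon s}\prec Ye_{\varepsilon t}$ along a sequence $\varepsilon\to0$, then $w(X,Y)\le0$ by (A2). This is stability (E6). Thus E1–E3 and E6 hold for all states, which is N2.
- For large $d$ we have $\Phi_d\prec X\prec\pi_d$. So every state lies between two equilibrium states, which is N1.

Since $((1-\lambda)X_0,\lambda X_1)=e_\lambda$, Lemma 5 and (A2) give $\tilde S_-=S_{\min}$ and $\tilde S_+=S_{\max}$.

The next lemma combines the usual Hahn–Banach argument for resource theories [20] with the catalyst of Duan, Feng, Li and Ying [21].

**Lemma 8.** *For all states $X$ and $Y$,*

$$
\inf_Z w(XZ,YZ)=\lim_{n\to\infty}\frac1n w(X^n,Y^n)=\max_S\,[S(X)-S(Y)],
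$$

*where $S$ ranges over the entropy functions on all states. If $X$ and $Y$ are adiabatic, $Z$ may be taken adiabatic.*

*Proof.* The limit $w^\infty(X,Y)$ exists by subadditivity and is at most $w(X,Y)$. It is finite, because $S_{\max}$ is additive and $w(X,Y)\ge S_{\max}(X)-S_{\max}(Y)$.

Reusing $Z$ gives $w(X^kZ,Y^kZ)\le k\,w(XZ,YZ)$, and the cost of creating and removing $Z$ does not depend on $k$. Hence $w^\infty(X,Y)\le w(XZ,YZ)$. Applying this to $X^n,Y^n,Z^n$, and using (A1) for the reverse inequality, gives $w^\infty(XZ,YZ)=w^\infty(X,Y)$.

Thus $p(X-Y)=w^\infty(X,Y)$ is well defined on the abelian group of formal differences of states. It is subadditive and homogeneous under positive integers, so it extends to a sublinear function on the associated rational vector space. By the Hahn–Banach theorem, there is an additive $S\le p$ with equality at any prescribed element. By Lemma 7 this proves the second equality.

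For the first equality, let $\bigoplus_jX_j$ denote the uniform mixture of the states $\rho_j$ on $(\bigoplus_jA_j)\otimes(\bigoplus_jB_j)$, with $\gamma=\bigoplus_j\gamma_j$. Projecting onto $A_j\otimes B_j$ and applying the $j$-th process shows that

$$
w\Big(\bigoplus_jX_j,\bigoplus_jY_j\Big)\le\max_jw(X_j,Y_j).
$$

Here the memory channel in (7) measures $j$ and applies $\mathcal M_j$.

Let $\log(v/u)>w^\infty(X,Y)$, and put $X'=X\pi_u$ and $Y'=Y\pi_v$. Then $X'^n\prec Y'^n$ for some $n$. Take $Z=\bigoplus_{j=0}^{n-1}X'^jY'^{\,n-1-j}$. After relabelling, $X'Z$ and $Y'Z$ differ in one summand only, which is $X'^n$ in the first and $Y'^n$ in the second. So $X'Z\prec Y'Z$, that is, $w(XZ,YZ)\le\log(v/u)$. ∎

## Appendix B: Relative entropies

The first lemma identifies the memoryless theory. Its normalisation argument follows Ref. [7].

**Lemma 9.** *The entropy functions on memoryless states are exactly the functions $S(\rho,\gamma)=-\mathbb D(\rho\|\gamma)$, where $\mathbb D$ is a relative entropy.*

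*Proof.* Let $S$ be an entropy function. It obeys data processing by (A3), and the scaling rule because $S(e_x)=x$. The normalisation holds because $(|0\rangle\langle0|,\pi_2)\sim e_{-1}$ by Lemma 5.

Conversely, let $\mathbb D$ be a relative entropy. It is non-negative, since it vanishes on the trivial pair. For $0<t<1$, put $b_t=(|0\rangle\langle0|,\operatorname{diag}(t,1-t))$. For any faithful $\sigma'$, the pairs

$$
(\rho\oplus0,\ t\sigma\oplus(1-t)\sigma')\qquad\text{and}\qquad(\rho,\sigma)\otimes b_t
$$

can be converted into each other, by measuring the block and overwriting the second one. In particular, $b_s\otimes b_t$ and $b_{st}$ are interconvertible. Non-negativity and normalisation then force $\mathbb D(b_t)=-\log t$. Consequently

$$
\mathbb D(\rho\oplus0\,\|\,\gamma\oplus\delta)=\mathbb D(\rho\|\gamma)\quad\text{for all }\delta>0.\tag{B1}
$$

Let $\mathcal N$ be a process of cost $\log c$ from $(\rho,\gamma)$ to $(\rho',\gamma')$. Take $c'>c$ and $\delta=c'\gamma'-\mathcal N(\gamma)>0$. Define a channel from $A\oplus A'\oplus\mathbb C$ to $A'\oplus\mathbb C$ that first measures the block. On the first block it applies $\mathcal N$ and sends the missing trace to $\mathbb C$. On the others it acts as the identity.

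This channel maps $(\rho\oplus0\oplus0,\gamma\oplus\delta\oplus1)$ to $(\rho'\oplus0,c'\gamma'\oplus r)$ for some $r\ge1$. By (B1), $\mathbb D(\rho'\|\gamma')-\log c'\le\mathbb D(\rho\|\gamma)$. This gives (A3). ∎

**Lemma 10.** *Every $D\in\mathcal D$ has a unique extension to a relative entropy that is continuous in its first argument.*

*Proof.* We use that $D\le D_\infty$ on commuting pairs.

*Continuity at faithful states.* Fix faithful $\rho,\sigma$, and $K>1$ with $K\rho>\sigma$ and $K\sigma>\rho$. For small $\eta>0$, take the distributions $p=(p_0,\eta,\eta/K)$ and $q=(q_0,\eta,K\eta)$. If $\rho_1,\rho_2$ are close enough to $\rho$, then $\tilde\rho=(\rho_2-p_0\rho_1)/(1-p_0)$ is close to $\rho$, and

$$
\tau_1=\frac{K\tilde\rho-\sigma}{K-1},\qquad\tau_2=\frac{K\sigma-\tilde\rho}{K-1}
$$

are states. Consider the channel that keeps its input on the symbol $0$ and prepares $\tau_j$ on the symbol $j=1,2$. It maps $(\rho_1\otimes p,\sigma\otimes q)$ to $(\rho_2,\sigma)$. Hence $D(\rho_2\|\sigma)\le D(\rho_1\|\sigma)+\log(p_0/q_0)$, and the last term vanishes as $\eta\to0$.

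*The extension.* Let $\mathcal R_\varepsilon=(1-\varepsilon)\mathrm{id}+\varepsilon\sigma\operatorname{tr}$. By data processing, $D(\mathcal R_\varepsilon\rho\|\sigma)$ increases as $\varepsilon\downarrow0$. Define the extension as the limit. If $t\rho\le\sigma$ with $0<t<1$, then $(\rho,\sigma)$ can be prepared from $b_t$, so the limit is at most $-\log t$. It agrees with $D$ on faithful pairs, and it inherits data processing. It is normalised because $\alpha>0$.

For additivity, let $\mathcal A_\varepsilon$ be the tensor product of the maps $\mathcal R_\varepsilon$ for $\sigma$ and $\sigma'$. Let $\mathcal B_\varepsilon$ be the map $\mathcal R_\varepsilon$ for $\sigma\otimes\sigma'$. Both fix $\sigma\otimes\sigma'$, have positive definite Choi matrices, and tend to the identity. For fixed $\delta$ and small $\varepsilon$, the maps $\mathcal A_\delta\mathcal B_\varepsilon^{-1}$ and $\mathcal B_\delta\mathcal A_\varepsilon^{-1}$ are therefore channels that fix $\sigma\otimes\sigma'$. By data processing, the limits along $\mathcal A_\varepsilon$ and $\mathcal B_\varepsilon$ agree. This is additivity.

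*Continuity everywhere.* The extension is a supremum of continuous functions, so it is lower semicontinuous. If $\rho_k\to\rho$, we can write

$$
\rho_k=(1-\eta_k)U_k\rho U_k^\dagger+\eta_k\tau_k
$$

with unitaries $U_k\to\mathbb 1$, numbers $\eta_k\to0$ and states $\tau_k$. It suffices to let $U_k$ rotate the support of $\rho$ onto the nearby spectral subspace of $\rho_k$. The channels $(1-\eta_k)U_k\cdot U_k^\dagger+\eta_k\tau_k\operatorname{tr}$ are processes from $(\rho,\sigma)$ to $(\rho_k,\sigma)$ whose costs tend to zero. Lemma 9 then gives upper semicontinuity. Uniqueness follows from the density of faithful states. ∎

The following two theorems are used only for Propositions 2 and 3.

**Theorem 11** (Haapasalo [12], Theorem 7, for pairs of faithful states; see also [13], Appendix A). *Every real function on pairs of faithful states that is additive and does not increase under channels has the form $\int\Delta\,d\nu(\Delta)$, for a finite positive measure $\nu$. Each $\Delta$ has the same two properties. On commuting pairs $(p,q)$, each $\Delta$ is a positive multiple either of $D_\alpha(p\|q)$ with $0<\alpha\le\infty$, or of $D_\alpha(q\|p)$ with $1\le\alpha\le\infty$.*

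**Theorem 12** (Roy [13], Theorems A and B, Sections 1 and 6.2).

*(a) For finite $\alpha\ne1$, every element of $\mathcal D_\alpha$ is a probability average of extreme points of $\mathcal D_\alpha$. These are the pointwise limits of the two-circle interpolation divergences defined in [13].*

*(b) Every element of $\mathcal D_1$ is a pointwise limit of extreme points of other finite orders. The only element of $\mathcal D_\infty$ is $D_{\max}$.*

*(c) For every finite $\alpha$, there are $D\in\mathcal D_\alpha$ and a faithful pair with $D(\rho\|\sigma)\ne D(\bar\rho\|\bar\sigma)$.*

We do not need the form of the two-circle construction.

## Appendix C: Exchanging a memory for a heat bath

### 1. The two encodings

By Schur–Weyl duality, $B^{\otimes n}=\bigoplus_\lambda M_\lambda\otimes V_\lambda$. A permutation $g$ acts as $U_g=\bigoplus_\lambda\mathbb 1\otimes U_g^\lambda$, where the $U^\lambda$ are inequivalent irreducible representations. Let $m_\lambda=\dim M_\lambda$ and $d_\lambda=\dim V_\lambda$, and let $P_\lambda$ project onto the block $\lambda$. Put

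$$
r_n=\sum_\lambda m_\lambda^2=\binom{n+|B|^2-1}{n}\le(n+1)^{|B|^2},\qquad
\omega_n=\frac1{r_n}\sum_\lambda\frac{m_\lambda}{d_\lambda}P_\lambda .
$$

This is the universal state of Ref. [22]. Hayashi and Tomamichel used it to remove the optimisation over the memory for particular Rényi divergences [23]. Here it does so at the level of processes, and hence for all entropy functions at once.

**Lemma 13.** *Let $X=(\rho_{AB},\gamma_A)$, and let $\sigma$ be a faithful state on $B^{\otimes n}$. Let $X_\sigma=(\rho^{\otimes n},\gamma^{\otimes n}\otimes\sigma)$ be the memoryless state whose system is all of $(AB)^{\otimes n}$. Then*

$$
w(X_\sigma,X^n)\le0,\qquad w(X^n,X_{\omega_n})\le\log r_n .
$$

*Proof.* For the first bound, use the identity map and let $\mathcal M$ prepare $\sigma$.

For the second, let $\mathcal T=\frac1{n!}\sum_gU_g\cdot U_g^\dagger$ act on $B^{\otimes n}$. By Schur orthogonality, its Choi matrix is

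$$
\bigoplus_\lambda|\Gamma_\lambda\rangle\langle\Gamma_\lambda|\otimes\frac{\mathbb 1_{V_\lambda\otimes V_\lambda}}{d_\lambda},
$$

where $|\Gamma_\lambda\rangle=\sum_a|a\rangle|a\rangle\in M_\lambda\otimes M_\lambda$. Since $|\Gamma_\lambda\rangle\langle\Gamma_\lambda|\le m_\lambda\mathbb 1$, this matrix is at most $r_n\omega_n\otimes\mathbb 1$. Thus

$$
\mathcal T\le r_n\,\omega_n\operatorname{tr}.\tag{C1}
$$

Let $\mathcal N$ apply a uniformly random permutation to the $n$ copies of $AB$. It fixes $\rho^{\otimes n}$, and $\mathcal N(\gamma^{\otimes n}\otimes\cdot)=\gamma^{\otimes n}\otimes\mathcal T(\cdot)$. By (C1), it is a process of cost $\log r_n$. ∎

The second encoding is a coherent version of Gibbs rescaling [4,18]. Ordinary rescaling attaches to each energy level a maximally mixed state whose rank depends on the level, and this destroys coherence. We attach a pure entangled state instead.

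**Lemma 14.** *If $\gamma$ has $k$ distinct eigenvalues, there is an adiabatic state $X'$ with $w(X,X')\le\log k$ and $w(X',X)\le1$.*

*Proof.* Write $\gamma=\sum_i\gamma_iP_i$. Choose an integer $u\ge\|\gamma\|_\infty$ and put $s_i=\lfloor u/\gamma_i\rfloor$. Then $\gamma_is_i\le u\le2\gamma_is_i$.

Enlarge the system by a register $A_1$ and the memory by a register $B_1$. Let $|\phi_i\rangle\in A_1\otimes B_1$ be maximally entangled of Schmidt rank $s_i$. Its marginal on $B_1$ is $Q_i/s_i$ for a projector $Q_i$. Define the isometry $V=\sum_iP_i\otimes|\phi_i\rangle$ and the adiabatic state $X'=V\rho V^\dagger\otimes\pi_u$.

The map $V\cdot V^\dagger\otimes\pi_u$ acts trivially on $B$. Since $|\phi_i\rangle\langle\phi_i|\le\mathbb 1\otimes Q_i$, it sends $\gamma$ to

$$
\sum_i\frac{\gamma_i}{u}P_i\otimes|\phi_i\rangle\langle\phi_i|\otimes\mathbb 1_u\le\mathbb 1\otimes\sum_i\frac{Q_i}{s_i}.
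$$

The last sum is $k$ times a state on $B_1$. So the cost is at most $\log k$.

In the other direction, use $V^\dagger(\operatorname{tr}_{\mathbb C^u}\cdot)V$, which recovers $\rho$. It sends $\mathbb 1\otimes\xi_{B_1B}$ to

$$
\sum_i\frac{u}{s_i}P_i\otimes\operatorname{tr}_{B_1}(Q_i\xi Q_i).
$$

As a map of $\xi$, this is at most $2\gamma\otimes\operatorname{tr}_{B_1}\xi$. So the cost is at most one. ∎

### 2. Proof of Propositions 1 and 4 from the main text

**Lemma 15.** *Let $\mathcal G$ be the class of memoryless states or the class of adiabatic states. Every entropy function on $\mathcal G$ has exactly one extension to an entropy function on all states.*

*Proof.* Put $d(X,Y)=\max\{w(X,Y),w(Y,X)\}$. It obeys both inequalities in (A1), and $|S(X)-S(Y)|\le d(X,Y)$ for every entropy function.

For each $X$ there are states $X_n\in\mathcal G$ with $\varepsilon_n:=d(X^n,X_n)/n\to0$. For memoryless states this is Lemma 13. For adiabatic states it is Lemma 14, because $\gamma^{\otimes n}$ has at most $(n+1)^{|A|}$ distinct eigenvalues. Any extension must therefore be

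$$
S(X)=\lim_{n\to\infty}S(X_n)/n .
$$

This limit exists, since $d((X_n)^m,(X_m)^n)\le nm(\varepsilon_n+\varepsilon_m)$ makes the sequence Cauchy. For $X\in\mathcal G$ it returns the given value. It is additive, since $d(X_nY_n,(XY)_n)=o(n)$. It obeys (A3), since $w(X_n,Y_n)\le n\,w(X,Y)+o(n)$. ∎

*Proof of Propositions 1 and 4.* By Lemmas 9 and 15, restriction and extension give bijections between three sets: the relative entropies, the entropy functions on all states, and the entropy functions on adiabatic states.

Let $S$ correspond to $\mathbb D$. Lemma 13 and (A3) give, for every faithful $\sigma$,

$$
-\mathbb D(\rho^{\otimes n}\|\gamma^{\otimes n}\otimes\sigma)\ \le\ nS(X)\ \le\ -\mathbb D(\rho^{\otimes n}\|\gamma^{\otimes n}\otimes\omega_n)+\log r_n .\tag{C2}
$$

So the limit in (2) exists and equals $S(X)$, with the stated error. This proves (ii) in both settings. The last sentence of Proposition 4 is Lemma 15, and (iii) now follows from Lemma 8.

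The axioms and the values of $\tilde S_\pm$ were obtained in Appendix A. On an equilibrium state $X\sim e_s$, every entropy function takes the value $s$. For the Umegaki relative entropy, the infimum in (2) is approached as $\sigma\to\rho_B^{\otimes n}$, and the resulting function is $H(A|B)+\operatorname{tr}\rho_A\log\gamma_A$. This completes (i). ∎

## Appendix D: Locally balanced channels

### 1. Teleportation up to a permutation

The next lemma combines teleportation based on a group representation [24] with entanglement embezzlement [25]. Schur–Weyl duality and embezzlement are also combined in the quantum reverse Shannon theorem [26].

We use the following result of van Dam and Hayden [25]. Given $\varepsilon>0$ and finitely many bipartite pure states $\phi$, there is a finite-dimensional bipartite pure state $\Xi$ that local isometries can map to within norm distance $\varepsilon$ of $\Xi\otimes\phi$, for each $\phi$.

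**Lemma 16.** *For every $n$ and $\varepsilon>0$ there are a shared state $\Theta_{R_1R_2}$, a measurement $\{E_{g,x}\}$ on $B^{\otimes n}R_1$, and channels $\mathcal F_x$ from $R_2$ to $B^{\otimes n}$ with the following properties. The label $g$ is a permutation, and $x$ takes at most $r_n^2$ values. If a state $\sigma_{AB}^{\otimes n}\otimes\Theta$ is measured, the copies of $A$ are permuted by $g$, and $\mathcal F_x$ is applied to $R_2$, then the average output is within trace distance $\varepsilon$ of $\sigma^{\otimes n}$.*

*Proof.* Use a Schur basis $|\lambda,a,i\rangle$ of $B^{\otimes n}$. Let $G=\bigoplus_\lambda\mathbb C^{d_\lambda}\otimes\mathbb C^{d_\lambda}$, with the sum over all irreducible representations of the symmetric group. By the orthogonality relations, the vectors

$$
|g\rangle=\sum_{\lambda,i,j}\sqrt{d_\lambda/n!}\ \overline{(U^\lambda_g)_{ji}}\ |\lambda,i,j\rangle
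$$

form an orthonormal basis of $G$. Consider the isometry

$$
J|\lambda,a,i\rangle=\frac1{\sqrt{d_\lambda}}\sum_j|\lambda,i,j\rangle_G\otimes|\lambda,a,j\rangle ,
$$

where a sender keeps $G$ and a receiver obtains the second factor. Direct substitution gives

$$
(\langle g|\otimes\mathbb 1)J=U_g/\sqrt{n!}.
$$

So if the sender measures $G$ and permutes the copies of $A$ by the outcome, the same permutation is applied to $A^{\otimes n}$ and $B^{\otimes n}$. This leaves $\sigma^{\otimes n}$ unchanged.

It remains to implement $J$. The sender maps $|\lambda,a,i\rangle$ to $|\lambda,i\rangle\otimes|\lambda,a\rangle$ and teleports the second register. Its dimension is $\sum_\lambda m_\lambda\le r_n$, so the teleportation message $x$ takes at most $r_n^2$ values.

Each party then uses its own copy of $\lambda$ to control the isometry that embezzles $d_\lambda^{-1/2}\sum_j|j\rangle|j\rangle$ from $\Xi$. Different values of $\lambda$ remain orthogonal. The resulting isometry is therefore within $\varepsilon$ of $J\otimes|\Xi\rangle$ in operator norm.

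The sender's operations form one measurement with outcome $(g,x)$. The receiver's operations depend only on $x$. Take $\Theta$ to consist of $\Xi$ and the entangled state used for teleportation. ∎

The number of messages does not depend on $\varepsilon$. This lets us send $\varepsilon$ to zero at fixed $n$.

### 2. Proof of Proposition 2 from the main text

We equip $\mathcal D$ with the $\sigma$-algebra generated by evaluations at faithful pairs. Each function $D\mapsto H_D(\rho)$ is an iterated limit of evaluations, so it is measurable. It lies between $H_{\min}$ and $H_{\max}$.

**Lemma 17.** *For every relative entropy $\mathbb D$ there is a measure $\mu$ on $\mathcal D$, of total mass $m\le1$, such that every faithful $\rho_{AB}$ satisfies*

$$
H_{\mathbb D}(\rho)=\int H_D(\rho)\,d\mu(D)+(1-m)\log|A|.\tag{D1}
$$

*Proof.* By Theorem 11, $\mathbb D=\int\Delta\,d\nu$ on faithful pairs. Evaluate this on the classical pair $((1-s,s),\pi_2)$ and let $s\downarrow0$. By data processing, the value of $\mathbb D$ stays at most $1$, and the value of $\Delta$ increases to a limit $c(\Delta)$. Monotone convergence gives $\int c\,d\nu\le1$.

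If $\Delta$ is a multiple of $D_\alpha(q\|p)$ with $\alpha\ge1$, then $c(\Delta)=\infty$. Such $\Delta$ therefore form a null set. For every other $\Delta$ we have $\Delta/c(\Delta)\in\mathcal D$. Let $\mu$ be the image of $c\,d\nu$ under $\Delta\mapsto\Delta/c(\Delta)$. Then $\mathbb D=\int D\,d\mu$ on pairs of faithful states.

Since $\mathbb 1\otimes\omega_n$ has trace $|A|^n$, it follows that

$$
\mathbb D(\rho^{\otimes n}\|\mathbb 1\otimes\omega_n)=\int D(\rho^{\otimes n}\|\mathbb 1\otimes\omega_n)\,d\mu-(1-m)\,n\log|A| .
$$

Divide by $n$ and use (C2), whose error is the same for all relative entropies. ∎

*Proof of Proposition 2.* (a) ⇒ (b). Let $\mathcal C$ be conditionally unital and $\sigma_{AB'}=\mathcal C(\rho_{AB})$. By Lemma 7 and invariance under embeddings, it suffices to show that $S(\rho)\le S(\sigma)$.

Apply Lemma 16 to $B'$. Add to the system a register $L$ of $\ell=\lceil2\log r_n\rceil$ bits. Let $K_{g,x}$ be the unitary that permutes the copies of $A$ by $g$ and adds $x$ to $L$ modulo $2^\ell$. Define a channel with system $A^{\otimes n}L$, input memory $B^{\otimes n}$ and output memory $R_2$ by

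$$
\mathcal S(Y)=\sum_{g,x}K_{g,x}\operatorname{tr}_{B'^{\otimes n}R_1}\!\Big[E_{g,x}\big(\mathcal C^{\otimes n}(Y)\otimes\Theta\big)\Big]K_{g,x}^\dagger .
$$

Its marginal on $R_2$ is always $\Theta_{R_2}$, so it does not signal to the memory.

If $Y=\mathbb 1\otimes\xi$, then $\mathcal C^{\otimes n}(Y)$ is again the identity on the system tensored with an operator on the memory. The unitaries $K_{g,x}$ then have no effect, and $\mathcal S(Y)=\mathbb 1\otimes\Theta_{R_2}\operatorname{tr}\xi$. Hence $\mathcal S$ is exactly locally balanced, for every $\varepsilon$.

Apply $\mathcal S$ to $\rho^{\otimes n}\otimes|0\rangle\langle0|_L$. In the output, $L$ is classical and holds $x$. Move its bits to the memory one at a time, using (5). Then apply $\mathcal F_x$ and discard $L$. This last step acts on the memory alone, so it is locally balanced. If $\sigma_{n,\varepsilon}$ denotes the final state, then

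$$
nS(\rho)\le S(A^{\otimes n}L|R_2)\le S(A^{\otimes n}|R_2L)+\kappa\ell\le S(\sigma_{n,\varepsilon})+\kappa\ell .
$$

As $\varepsilon\to0$, the state $\sigma_{n,\varepsilon}$ tends to $\sigma^{\otimes n}$ on the fixed space $(AB')^{\otimes n}$. Continuity gives $nS(\rho)\le nS(\sigma)+\kappa\ell$. Since $\ell=O(\log n)$, we conclude that $S(\rho)\le S(\sigma)$.

(b) ⇒ (a). Locally balanced channels are conditionally unital, so $S$ is a conditional entropy. Moreover $\mathbb 1_{AL}\otimes\xi=2\,\mathbb 1_A\otimes(\pi_L\otimes\xi)$. Reassigning $L$ to the memory is thus a process of cost one, and (A3) gives (5) with $\kappa=1$.

(b) ⇒ (c). By Proposition 1, $S=H_{\mathbb D}$ for some $\mathbb D$, so (D1) applies. By Lemma 10 and (C2), each $H_D$ is a uniform limit of continuous functions. By dominated convergence, both sides of (D1) are then continuous, and the identity holds for all states. For a pure qubit without memory, every entropy function vanishes. The identity there reads $0=1-m$.

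(c) ⇒ (b). Additivity, monotonicity and normalisation are preserved by averaging. ∎

## Appendix E: Proof of Proposition 3 from the main text

We repeatedly use one consequence of (C2). Since its error does not depend on the relative entropy, the map $D\mapsto H_D(\rho)$, for faithful $\rho$, commutes with probability averages and with pointwise limits on faithful pairs.

### 1. The second laws

Let $s$ be the supremum in (i). Proposition 1(iii) gives $s\le W(\rho,\sigma)$. For the reverse inequality, by Proposition 1(iii) and Lemma 17, it suffices to show that

$$
H_D(\rho)-H_D(\sigma)\le s\quad\text{for all }D\in\mathcal D,\qquad\text{and}\qquad\log|A|-\log|A'|\le s .
$$

For finite $\alpha\neq1$, the first bound follows from Theorem 12(a). For $\alpha=1$ and $\alpha=\infty$ it follows from Theorem 12(b), since $D_{\max}$ is the limit of the sandwiched divergences.

As $\alpha\downarrow0$, the Petz divergences tend to zero on pairs of faithful states. By (C2), their entropies tend to $\log|A|$. This gives the second bound. ∎

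### 2. The range of extensions

Suppose that $H_{\mathbb D}$ equals $H_\alpha$ without a memory, that is, $\mathbb D(\rho\|\mathbb 1)=-H_\alpha(\rho)$. Let $(p,q)$ be a faithful classical pair with $q_x=k_x/N$. Splitting each symbol $x$ into $k_x$ equal parts reversibly turns $q$ into the uniform distribution, as in Ref. [7]. Hence $\mathbb D(p\|q)=D_\alpha(p\|q)$. By (A3), this extends to irrational $q$. So $\mathbb D$ restricts to an element of $\mathcal D_\alpha$.

For $\frac12\le\alpha\le1$, the set $\mathcal D_\alpha$ has a smallest element, the sandwiched divergence, and a largest element, the geometric divergence $\hat D_\alpha$ [16,27]. At $\alpha=1$ these are the Umegaki and Belavkin–Staszewski relative entropies. The smallest element gives $\tilde H_\alpha^\uparrow$ in (2), since that entropy is additive [16]. The possible values therefore lie between $H_{\hat D_\alpha}$ and $\tilde H_\alpha^\uparrow$, and convex combinations fill the interval.

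The two divergences are different, so their entropies are different by Proposition 1(ii). By continuity, they differ on a faithful state.

It remains to show that $H_{\hat D_\alpha}=\hat H_\alpha$. Let $\alpha<1$ and $\theta=1-\alpha$. Recall that

$$
\hat D_\alpha(\rho\|\gamma)=\frac{\log\operatorname{tr}M}{\alpha-1},\qquad M=\gamma^{1/2}(\gamma^{-1/2}\rho\gamma^{-1/2})^\alpha\gamma^{1/2}.
$$

The complex interpolation norm with parameter $\theta$ between $\|\rho^{1/2}F\|_2$ and $\|\gamma^{1/2}F\|_2$ is $\|M^{1/2}F\|_2$. This follows by diagonalising the two quadratic forms simultaneously and interpolating the weights ([28], Theorem 5.5.3).

Let $Q_n$ be $\operatorname{tr}M$ for the pair $(\rho^{\otimes n},\mathbb 1\otimes\omega_n)$. Thus $Q_n^{1/2}$ is the interpolation norm of the identity for that pair. Let $N$ be the infimum in (6), which is the norm of the identity interpolated between $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$. We claim that

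$$
N^{2n}/r_n\le Q_n\le N^{2n}.\tag{E1}
$$

For the upper bound, use the functions $F(z)^{\otimes n}$ and the inequality $\|(\mathbb 1\otimes\omega_n)^{1/2}F^{\otimes n}\|_2\le\|F\|_{(1)}^n$.

For the lower bound, use the pairing $\operatorname{tr}GF$. The dual of $\|\cdot\|_{(0)}$ is $\|G\rho^{-1/2}\|_2$. Now consider the set of $G$ such that $\|G(\mathbb 1\otimes\xi)^{-1/2}\|_2\le1$ for some faithful state $\xi$ on $B$. It is convex, because $\operatorname{tr}G(\mathbb 1\otimes\xi)^{-1}G^\dagger$ is jointly convex. Its support function is

$$
\sup_\xi\|(\mathbb 1\otimes\xi)^{1/2}F\|_2=\|F\|_{(1)} .
$$

It therefore contains the open unit ball of the dual of $\|\cdot\|_{(1)}$.

Let $N'<N$. By the duality theorem for complex interpolation ([28], Corollary 4.5.2), there is a bounded analytic function $G$ on the strip with $|\operatorname{tr}G(\theta)|\ge N'$, whose boundary values lie in the respective open dual unit balls.

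By (C1), $\xi^{\otimes n}\le r_n\omega_n$ for every state $\xi$. Hence, for all real $t$,

$$
\|G(it)^{\otimes n}(\rho^{\otimes n})^{-1/2}\|_2\le1,\qquad
\|G(1+it)^{\otimes n}(\mathbb 1\otimes\omega_n)^{-1/2}\|_2\le\sqrt{r_n}.
$$

Let $F$ be any admissible function on $n$ copies with $F(\theta)=\mathbb 1$. Apply the maximum principle on the strip to $\operatorname{tr}[G(z)^{\otimes n}F(z)]$, and take the infimum over $F$. This gives $N'^n\le\sqrt{r_nQ_n}$, which proves (E1).

By (E1) and (C2), $H_{\hat D_\alpha}=\frac2{1-\alpha}\log N=\hat H_\alpha$. As $\alpha\uparrow1$, the divergence $\hat D_\alpha$ converges pointwise to $\hat D_1$. So the limit defining $\hat H_1$ exists and equals $H_{\hat D_1}$. ∎

### 3. Complex conjugation

Take $D$ from Theorem 12(c) and put $D'(\rho\|\sigma)=D(\bar\rho\|\bar\sigma)$. Then $D'\in\mathcal D$ and $D'\neq D$. By (2), $H_{D'}(\rho)=H_D(\bar\rho)$.

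By Proposition 1(ii), $H_D\ne H_{D'}$. Both functions are continuous, so they differ on a faithful state $\rho$. The two numbers

$$
H_D(\rho)-H_D(\bar\rho)\qquad\text{and}\qquad H_{D'}(\rho)-H_{D'}(\bar\rho)
$$

are then non-zero and of opposite sign. Proposition 1(iii) gives $W(\rho,\bar\rho)>0$ and $W(\bar\rho,\rho)>0$. ∎
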